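\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ent}{\operatorname{ent}}

\title{A Characterization of Geometrically $\ca C$-mixing Dynamical Systems with an Application to Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to isomorphism, which dynamical systems satisfy the mixing assumption of the Bernstein-type inequality of Hang and Steinwart. Their natural extensions turn out to be exactly the K-automorphisms, and every K-automorphism is realized by a continuous interval map. This rests on a new generator theorem: every K-automorphism of finite entropy has a finite generator for which each cylinder set is \emph{exactly} independent of all sufficiently distant coordinates. We further show that a system is itself isomorphic to a time-reversed $\ca C$-mixing one if and only if it is exact and some iterate has Jacobian bounded away from one. The Jacobians then determine the best possible rate for observables of bounded variation, up to a logarithmic factor. Finally, we show that McDiarmid's inequality, unlike Bernstein's, has no extension to these systems.
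\end{abstract}

\section{Introduction}

Statistical guarantees for data produced by a dynamical system usually start from an assumption on the decay of correlations. A convenient one is the (time-reversed) $\ca C$-mixing condition of Maume-Deschamps \cite{Ma}, which asks that regular observables decorrelate from all integrable functions of the future. For geometric rates, Hang and Steinwart \cite{HS} derived from it a Bernstein-type inequality and essentially optimal learning rates. Further results under this condition can be found in \cite{HFSS,BZ}.

The standard examples, such as mixing Lasota--Yorke maps, have natural extensions isomorphic to Bernoulli shifts. In this sense they are i.i.d.\ processes in other coordinates. It is thus natural to ask which dynamical systems are $\ca C$-mixing in suitable coordinates, and at what rate. Smooth dynamics suggests that there are few. Indeed, exponentially mixing $C^{1+\alpha}$ diffeomorphisms with a smooth invariant measure are Bernoulli \cite{DKR}, see also \cite{Mal} for SRB measures, and the non-Bernoulli examples of \cite{DDKN} mix polynomially.

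For general systems, the Jewett--Krieger theorem, see \cite{DGS}, provides coordinates in which ergodic averages converge uniformly, but it says nothing about correlations. The closest earlier result we know of is due to Thouvenot \cite{Th08}. Combined with Austin's weak Pinsker theorem \cite{Au}, it gives every K-automorphism of finite entropy a finite generator with trivial two-sided tail. The conditional probability of a cylinder set given the distant coordinates then converges in $L_1$, at an unspecified speed. Geometric $\ca C$-mixing, however, requires convergence in $L_\infty$ at a prescribed speed.

In this work we show that the generator can be chosen such that these conditional probabilities are \emph{eventually constant}. As a consequence, every K-automorphism is the natural extension of a continuous, geometrically time-reversed $\ca C$-mixing interval map. Conversely, no other automorphism arises in this way. We then answer the finer question in which the non-invertible system is prescribed, and we identify its optimal rate.

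Section \ref{sec:mix} introduces the invariants we need. Section \ref{sec:main} states the main results and compares them with earlier work, and Section \ref{sec:app} deals with concentration inequalities. The proofs are collected in Section \ref{sec:proofs}.

\section{$\ca C$-mixing dynamical systems}\label{sec:mix}

Throughout, probability spaces are standard and null sets are ignored. A dynamical system $(\Omega,\ca A,\mu,T)$ is given by a measure-preserving map $T$, and it is an \emph{automorphism} if $T$ is invertible. We write
\[
Z_n:=T^n,\qquad \ca F_n:=T^{-n}\ca A,\qquad \E_n:=\E(\,\cdot\,|\ca F_n).
\]
As in \cite{HS}, let $\|h\|_{\ca C}:=\|h\|_\infty+\|h\|$. The semi-norm is either the Lipschitz constant $|h|_1$ on a compact metric space ($\ca C=\Lip$) or the total variation $\|h\|_{BV}$ on $[0,1]$ ($\ca C=BV$). By duality, the time-reversed $\ca C$-mixing coefficients of $(Z_n)$ are
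\[
\phi_{\ca C}(n):=\sup_{\|h\|_{\ca C}\le1,\ \|g\|_1\le 1}\operatorname{cor}(h,g\circ T^n)
=\sup_{\|h\|_{\ca C}\le1}\|\E_nh-\E h\|_\infty .
\]
We only use the time-reversed notion and drop this adjective. So the system is \emph{$\ca C$-mixing} if $\phi_{\ca C}(n)\to0$, and \emph{geometrically} so if $\phi_{\ca C}(n)\le c\exp(-bn^\gamma)$ for some $b,c,\gamma>0$. On $[0,1]$ we have $\phi_{\Lip}\le\phi_{BV}$.

A system is \emph{exact} if $\bigcap_n\ca F_n$ is trivial. An automorphism $S$ is a \emph{K-automorphism} if every finite-valued process $(f\circ S^i)_{i\ge0}$ has trivial tail. It suffices to check this for one finite generator. Natural extensions of exact systems are K-automorphisms, see \cite{Ro} for these facts. A \emph{K-process} is a stationary process that generates a K-automorphism. We denote entropy by $\ent$, and $X_I$ stands for $(X_i)_{i\in I}$.

\begin{definition}
Let $\mu^n_y$ be the conditional distribution of $x$ given $T^nx=y$. We define
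\[
a_n:=\operatorname*{ess\,sup}_{y}\ \sup_{x}\ \mu^n_y(\{x\}),\qquad n\ge0 .
\]
\end{definition}

The numbers $a_n$ are isomorphism invariants. For countable-to-one maps, $1/a_n$ is the essential infimum of the Jacobian of $T^n$ with respect to $\mu$. Since $\mu_y^{n+m}=\int\mu_z^n\,d\mu_y^m(z)$ and $\mu^n_z$ is carried by $T^{-n}z$, we have $a_{n+m}\le a_na_m$. Hence either $a_n=1$ for all $n$, or $a_n$ decays at least exponentially.

\begin{lemma}\label{lem:nec}
Every $\Lip$-mixing system is exact, and if $\mu$ has no atoms, then $a_n<1$ for some $n$. Moreover, every system on $[0,1]$ whose measure has no atoms satisfies $\phi_{BV}(n)\ge a_n/3$.
\end{lemma}

\begin{example}
Automorphisms such as the cat map have $a_n=1$. They are therefore not $\Lip$-mixing, however fast their smooth observables decorrelate. Next, if $T$ is injective on a set $A$, then $T^n$ is injective on $\bigcap_{i<n}T^{-i}A$, so this set has measure at most $a_n$. For intermittent interval maps, with $A$ the branch of the neutral fixed point, this measure decays polynomially. So again $a_n=1$ for all $n$.
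\end{example}

A process is \emph{finitely dependent} if there is a $k$ such that $X_I$ and $X_J$ are independent whenever $I,J\subset\Z$ have distance greater than $k$. Stationary finite-valued processes of this kind are isomorphic to Bernoulli shifts \cite{FO}. In the following notion the distance may depend on the window.

\begin{definition}
A stationary finite-valued process $(X_i)_{i\in\Z}$ is \emph{locally finitely dependent} if for every $w\ge0$ there is an $n$ such that $X_{[-w,w]}$ is independent of $(X_i)_{|i|\ge n}$.
\end{definition}

\section{Realization theorems}\label{sec:main}

Our first result describes the natural extensions of $\ca C$-mixing systems.

\begin{theorem}\label{thm:K}
For an automorphism $S$ of a non-trivial probability space, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $S$ is a K-automorphism.
\item[(ii)] $S$ is the natural extension of a $\Lip$-mixing system on a compact metric space.
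\item[(iii)] $S$ is the natural extension of a continuous map $T:[0,1]\to[0,1]$ with an atomless invariant measure such that $\phi_{BV}(n)\le p^n$ for some $p<1$ and all $n\ge1$.
\end{enumerate}
Given any positive sequence $(d_n)$, the system in (iii) can be chosen such that, in addition, $\phi_{\Lip}(n)\le d_n$ for all $n\geq 1$.
\end{theorem}

The main work lies in the following generator theorem.

\begin{theorem}\label{thm:gen}
Every non-trivial K-automorphism is generated by a three-valued, locally finitely dependent process together with an independent, non-constant i.i.d.\ process. In particular, an automorphism of finite entropy is a K-automorphism if and only if it has a finite generator whose process is locally finitely dependent.
\end{theorem}

Many non-isomorphic systems share the same natural extension. If the system itself is prescribed, then the obstructions of Lemma \ref{lem:nec} are the only ones.

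\begin{theorem}\label{thm:endo}
For a dynamical system on an atomless probability space, the following statements are equivalent:
\begin{enumerate}
\item[(i)] It is exact, and $a_n<1$ for some $n$.
\item[(ii)] It is isomorphic to a $\Lip$-mixing system on a compact metric space.
\item[(iii)] It is isomorphic to a map of $[0,1]$ that preserves the Lebesgue measure and is geometrically $BV$-mixing with $\gamma=1$.
\end{enumerate}
Given any positive sequence $(\e_n)$, the map in (iii) can be chosen such that
\begin{equation}\label{eq:rate}
\frac{a_n}{3}\ \le\ \phi_{BV}(n)\ \le\ 6a_n\log_2\frac{2}{a_n}+\e_n,\qquad n\ge0,
\end{equation}
where $0\cdot\infty:=0$. The lower bound holds for every isomorphic system on $[0,1]$.
\end{theorem}

Thus $\Lip$-mixing at any rate, however slow, becomes exponential $BV$-mixing after a change of coordinates. Note that we control no modulus of continuity in Theorem \ref{thm:K}, and that the map in Theorem \ref{thm:endo} is only measurable. We do not know whether the logarithm in \eqref{eq:rate} is needed. Let us now compare these results with earlier ones.

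\begin{example}
For the generator of \cite{Th08} and every cylinder set $A$, the martingale $P(A\,|\,X_i,\,|i|\ge n)$ converges to $P(A)$. For the generator of Theorem \ref{thm:gen}, it equals $P(A)$ from some $n$ on. No bound of the form $n\le w+k$ is possible in general, since it would force the Bernoulli property \cite{FO}.
\end{example}

\begin{example}
There are uncountably many non-isomorphic K-automorphisms of the same entropy \cite{OS}. By Theorem \ref{thm:K}, each is the natural extension of a continuous interval map whose correlations decay exponentially against $L_1$. So the rigidity found in \cite{DKR,Mal} disappears completely for continuous maps.
\end{example}

\begin{example}
For piecewise monotone maps whose inverse Jacobian has bounded variation, Keller \cite{Ke} expressed the essential spectral radius of the transfer operator on $BV$ by the growth rate of the minimal Jacobians. The actual decay may be much slower because of isolated eigenvalues. For $\e_n:=e^{-n^2}$, Inequality \eqref{eq:rate} gives $\phi_{BV}(n)^{1/n}\to\lim_k a_k^{1/k}$. Hence this slowdown can always be removed by a change of coordinates, whereas the bound given by the Jacobians is intrinsic.
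\end{example}

\begin{example}
Let $\sigma$ be the two-sided fair coin shift, and let $T(\omega,s):=((\omega_{i+1})_{i\ge0},\sigma^{\omega_0}s)$ for i.i.d.\ fair signs $\omega_i$. This random walk in random scenery is exact \cite{Me}, and its natural extension is not even loosely Bernoulli \cite{Ka}. The autocorrelation of $s_0$ is of order $n^{-1/2}$ for even $n$. However, $a_n=2^{-n}$, and so $T$ is isomorphic to an interval map with $\phi_{BV}(n)\le7(n+1)2^{-n}$.
\end{example}

\section{Applications to Concentration Inequalities}\label{sec:app}

By \cite[Theorem 3.1]{HS}, all observables of bounded variation in the interval models above satisfy Bernstein's inequality up to constants and a factor $(\log n)^2$. For the generator of Theorem \ref{thm:gen}, no logarithm is needed.

\begin{corollary}\label{cor:bern}
Every K-automorphism $S$ of finite entropy has a finite generator $X$ with the following property. For each $w$ there is a $k$ such that all functions $h$ of $X_{[-w,w]}$ with $\E h=0$, $\|h\|_\infty\le B$, and $\E h^2\le\sigma^2$ satisfy
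\[
\mu\Big(\frac1n\sum_{i=1}^nh\circ S^i\ge\e\Big)\le\exp\Big(-\frac{\lfloor n/k\rfloor\,\e^2}{2(\sigma^2+\e B/3)}\Big),\qquad n\ge1,\ \e>0 .
\]
\end{corollary}

In contrast, McDiarmid's inequality for a finite generator implies the blowing-up property, and hence that $S$ is Bernoulli \cite{MS}. The next result shows that no weakened form of this inequality follows from geometric $\ca C$-mixing either.

\begin{theorem}\label{thm:pairs}
For every positive sequence $\e_n\to0$, there are a continuous interval map with an invariant measure $\mu$ satisfying $\phi_{BV}(n)\le2^{-n}$, and a Lipschitz function $h:[0,1]^2\to[0,1]$, such that for infinitely many $n$
\[
\mu\Big(\frac1n\sum_{i=1}^nh(Z_i,Z_{i+1})-\E h(Z_0,Z_1)\ge\e_n\Big)\ge\frac18 .
\]
\end{theorem}

These averages are $O(1/n)$-Lipschitz in each variable, so McDiarmid's inequality fails for every effective sample size that tends to infinity. Moreover, for $\e_n=n^{-1/4}$ the pairs $(Z_i,Z_{i+1})$ violate the conclusion of \cite[Theorem 3.1]{HS}, and so they are not geometrically $\Lip$-mixing. The passage to consecutive pairs in the forecasting problem of \cite[Section 4.3]{HS} therefore needs more than continuity of $T$, at least in the absence of noise.

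\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:mix}}

\begin{proof}[Proof of Lemma \ref{lem:nec}]
Lipschitz functions are dense in $L_1(\mu)$. Hence $\E_nf\to\E f$ in $L_1(\mu)$ for all integrable $f$, which is exactness. If $\mu$ has no atoms, compactness gives finitely many Lipschitz functions $h_j\ge0$ with $\max_jh_j\ge1$ and $\E h_j\le1/2$. Then $a_n\le\max_j\|\E_nh_j\|_\infty\le1/2+o(1)$. On $[0,1]$ we take for $h_j$ the indicators of finitely many intervals of measure at most $\e$ that cover $[0,1]$. Their $\ca C$-norm is at most $3$, so $a_n\le\e+3\phi_{BV}(n)$ for all $\e>0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}}

We use the following known results. Bernoulli shifts may be trivial or have infinite entropy.
\begin{enumerate}
\item[(O)] Bernoulli shifts of equal entropy are isomorphic (Ornstein \cite{Or}).
\item[(A)] For every $\delta>0$, every ergodic automorphism is the direct product of a Bernoulli shift and an automorphism of entropy less than $\delta$ (Austin \cite{Au}).
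\item[(K)] An aperiodic ergodic automorphism is isomorphic to an invariant measure on any mixing shift of finite type with strictly larger topological entropy (Krieger, see \cite[Chapter 28]{DGS}).
\item[(T)] Let $\mathbf Y$ be an ergodic automorphism of finite entropy and $\mathbf B$ be a Bernoulli shift. Every factor of $\mathbf Y\times\mathbf B$ that has finite entropy and contains $\mathbf Y$ is isomorphic to the product of $\mathbf Y$ and a Bernoulli shift (Thouvenot \cite{Th75}). The case $\ent\mathbf B=\infty$ is included because relative finite determination is preserved under limits of partitions, see also \cite[Section 11]{Au}.
\item[(HL)] Every mixing shift of finite type supports a stationary, finitely dependent process (Holroyd and Liggett \cite{HL}).
\end{enumerate}
By (HL), for every $L$ there is a stationary, finitely dependent $\{0,1\}$-valued process whose consecutive ones are at distance $L$ or $L+1$. We call it an \emph{$L$-tiling}. Its \emph{tiles} are the intervals that start at a one and end just before the next one.

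Let $\Sigma_\ell\subset\{0,1,2\}^\Z$ be the set of sequences whose non-zero symbols are at distance at least $\ell$ from each other. Its topological entropy tends to $0$ as $\ell\to\infty$. A process is \emph{$\ell$-sparse} if it takes values in $\Sigma_\ell\cap\{0,1\}^\Z$, which is a mixing shift of finite type with positive entropy. Non-trivial factors of K-automorphisms are aperiodic K-automorphisms. Hence (A) and (K) yield:
\begin{enumerate}
\item[(S)] For all $\ell\geq1$ and $\delta>0$, every K-automorphism is generated by an $\ell$-sparse K-process of entropy less than $\delta$ and an independent i.i.d.\ process. Either may be constant. If the entropy is finite, the i.i.d.\ process can be taken finite-valued.
\end{enumerate}

As in \cite{Th08}, we apply the weak Pinsker property repeatedly to build a generator with a nested block structure; see \cite{Be} for a study of such sequences of splittings. The new ingredient is property (c) in the next lemma. It holds for \emph{every} input sequence, and hence it survives all later changes of the input.

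\begin{lemma}\label{lem:code}
Let $W$ be an $\ell$-sparse K-process, $g\ge\ell$ be an integer, and $\e\in(0,1)$. Then there are integers $\ell',L$, an $\ell'$-sparse K-process $W'$, and a finite-valued i.i.d.\ process $\xi$ such that $W'$ and $\xi$ are independent factors of $W$ that together generate it, and the following holds.

Let $\tau$ be an $L$-tiling and $u$ be i.i.d.\ uniform on $[0,1]$, with $W,\tau,u$ independent, and put $N:=(\tau,\xi,u)$. There is a measurable, shift-equivariant map $(x,N)\mapsto\Phi(x,N)\in\Sigma_\ell$, defined for all $x\in\Sigma_{\ell'}$, such that:
\begin{enumerate}
\item[(a)] On each tile $I$, the word $\Phi(x,N)_I$ is a function of the words $x_I,\xi_I,u_I$.
\item[(b)] Both $x$ and $\tau$ can be recovered from $\Phi(x,N)$.
\item[(c)] For each interval $J$ with $|J|\le g$, the law of $\Phi(x,N)_J$ does not depend on $x$.
\item[(d)] $P(\Phi(W',N)_0\ne W_0)\le\e$.
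\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Put $\eta:=\e/8$, fix an integer $m\ge g/\eta$, and let $\nu$ be the law of $W_{[0,m)}$. We choose $\ell'$ such that the topological entropy of $\Sigma_{\ell'}$ is less than $\eta(\log2)/(g+1)$.

\textbf{Choosing the Splitting.} Let $S$ be the shift of $W$ and $\alpha$ be the partition given by $W_{[0,m)}$. For $n\ge m$, every factor $\ca D$ of $W$ satisfies
\[
H(\alpha\,|\,W_{[n,\infty)})\le\ent(S^n,\alpha)\le n\ent(\ca D)+H(\alpha\,|\,\ca D).
\]
By tail triviality, the left-hand side exceeds $H(\alpha)-\eta^2$ for some $n\ge m$. We apply (S) with $\ell'$ and $\delta:=\eta^2/n$ to obtain $W'$ and $\xi$. The mutual information of $W_{[0,m)}$ and the whole process $W'$ is then at most $2\eta^2$, and Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\,d_{TV}\big(\operatorname{Law}(W_{[0,m)}\,|\,W'),\,\nu\big)\le\eta .
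\end{equation}

\textbf{Simulating One Block.} Since $(W',\xi)$ generates $W$, there are an $R$ and a function $\psi(x,\xi)\in\{0,1\}^m$ of the coordinates in $[-R,m+R)$ with $P(\psi(W',\xi)\ne W_{[0,m)})\le\eta$. We extend $\psi$ arbitrarily to all words of $\Sigma_{\ell'}$. For fixed $x$, let $\nu_x$ be the law of $\psi(x,\xi)$. By the independence of $W'$ and $\xi$, and by \eqref{eq:pinsker}, we have $\E\,d_{TV}(\nu_{W'},\nu)\le2\eta$.

Using $u_0$ to realize a maximal coupling of $\nu_x$ and $\nu$, we obtain a function $\tilde\psi(x,\xi,u_0)$ of the same coordinates, with values in the support of $\nu$, such that
\begin{equation}\label{eq:block}
\tilde\psi(x,\xi,u_0)\text{ has law }\nu\text{ for every }x,\qquad
P\big(\tilde\psi(W',\xi,u_0)\ne W_{[0,m)}\big)\le3\eta .
\end{equation}

\textbf{Filling a Tile.} Let $L$ be large and $b:=\lfloor\eta L/(g+1)\rfloor$. By the choice of $\ell'$, the words of $\Sigma_{\ell'}$ of length $L$, and those of length $L+1$, admit an injective encoding $\kappa$ by $b$ bits. On a tile $I$ we now write a sequence of \emph{cells}, each followed by $g$ zeros.

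The first $2b+1$ cells have length one. They contain the symbol $2$, then $b$ fair bits $\rho$ generated from $u_{\min I}$, and then the $b$ bits $\rho\oplus\kappa(x_I)$. In other words, $x_I$ is stored under a one-time pad. After $R$ further zeros we place as many \emph{main cells} of length $m$ as possible, subject to leaving at least $R$ further sites at the end of the tile. These sites are filled with zeros. Each main cell receives the value of $\tilde\psi$, shifted to its position. This defines $\Phi$.

\textbf{Verifying the Properties.} Main cells contain words of $W$, and cells are separated by at least $g\ge\ell$ zeros. Hence $\Phi$ maps into $\Sigma_\ell$. The $R$-neighbourhood of each main cell lies in its tile, which gives (a). The symbol $2$ marks exactly the first sites of the tiles, and the next $2b$ cells determine $x_I$, which gives (b).

An interval of length at most $g$ meets at most one cell. Given $\tau$, the content of this cell is the symbol $2$, a fair bit, or a word with law $\nu$, whatever $x$ is. This gives (c).

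Finally, the number of sites of a tile outside its main cells is at most
\[
(2b+1)(g+1)+2R+m+g+(L+1)g/m,
\]
which is at most $5\eta L$ for large $L$. By stationarity, the origin therefore lies in a main cell with probability at least $1-5\eta$. As $\tau$ is independent of $(W,u)$, (d) follows from \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $S$ be a non-trivial K-automorphism, so that $\ent S>0$. Fix an $\ell_0$ such that the topological entropy of $\Sigma_{\ell_0}$ is less than $\frac12\ent S$. By (S) we have $S\cong\mathbf W\times\mathbf B_0$, where $\mathbf B_0$ is Bernoulli and $\mathbf W$ is generated by an $\ell_0$-sparse K-process $W^0$.

\textbf{Iterating the Code.} Put $r_0:=s_0:=0$. For $k\ge1$ we apply Lemma \ref{lem:code} to $W^{k-1}$ with
\[
g_k:=\max\{\ell_{k-1},\,2(k+r_{k-1})+1\},\qquad
\e_k:=\frac{2^{-k}}{(2r_{k-1}+1)(2s_{k-1}+1)} .
\]
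This yields $\ell_k$, $L_k$, $W^k$, $N^k=(\tau^k,\xi^k,u^k)$, and $\Phi_k$. We take all $\tau^k$ and $u^k$ independent of each other and of $W^0$. Put $r_k:=r_{k-1}+L_k+1$. By (a), this bounds the coding radius of the composition of $\Phi_1,\dots,\Phi_k$.

Since $W^k,\xi^1,\dots,\xi^k$ generate $W^0$, we can choose $s_k\ge s_{k-1}$ and a function $F_k$ with
\begin{equation}\label{eq:decode}
P\big(W^0_0\ne F_k(W^k_{[-s_k,s_k]},\xi^1,\dots,\xi^k)\big)\le2^{-k}.
\end{equation}
Let $\ca H_k$ be the $\sigma$-algebra generated by $W^k$ and $(\tau^j,u^j)_{j>k}$. Then $W^j$ and $N^j$ are $\ca H_k$-measurable for $j>k$, and $N^1,\dots,N^k,\ca H_k$ are independent.

\textbf{Passing to the Limit.} Define $X^{j,j}:=W^j$ and $X^{k-1,j}:=\Phi_k(X^{k,j},N^k)$ for $1\le k\le j$. For $j>k$, the process $X^{k,j}$ arises from $X^{k,j-1}$ by replacing the input $W^{j-1}$ with $\Phi_j(W^j,N^j)$. Hence (d) gives
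\[
P\big(X^{k,j}_0\ne X^{k,j-1}_0\big)\le(2r_{j-1}+1)\e_j\le\frac{2^{-j}}{2s_k+1}.
\]
By the Borel--Cantelli lemma, every coordinate of $X^{k,j}$ is eventually constant in $j$. The limit $X^k$ takes values in $\Sigma_{\ell_k}$, is $\ca H_k$-measurable, and satisfies
\begin{equation}\label{eq:limit}
X^{k-1}=\Phi_k(X^k,N^k),\qquad P\big(X^k_{[-s_k,s_k]}\ne W^k_{[-s_k,s_k]}\big)\le2^{-k}.
\end{equation}
We put $X:=X^0$ and write $\mathbf X$ for the automorphism it generates. By (b), all $X^k$ and $\tau^k$ are factors of $X$. By \eqref{eq:decode} and \eqref{eq:limit}, $W^0$ is therefore a factor of $(X,\xi^1,\xi^2,\dots)$.

\textbf{Exact Independence.} Fix $w$, let $k>w$, and condition on $X^k=x$. This does not change the law of $(N^1,\dots,N^k)$. For $J:=[-w-r_{k-1},w+r_{k-1}]$, the word $X_{[-w,w]}$ is a function of $\Phi_k(x,N^k)_J$ and $N^1,\dots,N^{k-1}$. Since $|J|\le g_k$, property (c) shows that its conditional law does not depend on $x$.

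Moreover, for fixed $x$, each $X_i$ depends only on the coordinates in $[i-r_k,i+r_k]$ of the finitely dependent process $(N^1,\dots,N^k)$. So there is an $n$, not depending on $x$, such that $X_{[-w,w]}$ and $(X_i)_{|i|\ge n}$ are conditionally independent. Together, these two facts show that they are independent. Thus $X$ is locally finitely dependent, and in particular ergodic.

\textbf{The Hidden Noise.} We next determine the law of $(\xi^k)_{k\ge1}$ given $X$. Let $\ca G_k$ be generated by $\ca H_k$, $\tau^k$, and $N^1,\dots,N^{k-1}$. The i.i.d.\ process $(\xi^k,u^k)$ is independent of $\ca G_k$, and $X^k$ is $\ca G_k$-measurable. By (a), the pairs $(\xi^k_I,X^{k-1}_I)$, where $I$ runs through the tiles of $\tau^k$, are thus conditionally independent given $\ca G_k$. Their laws are determined by the words $X^k_I$.

Consequently, given $\ca G_k$ and $X^{k-1}$, the law of $\xi^k$ is a product
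\begin{equation}\label{eq:product}
\bigotimes_{I\text{ tile of }\tau^k}q_k(\,\cdot\,|\,X^k_I,X^{k-1}_I)
\end{equation}
for some kernel $q_k$ between finite sets of words. Now $X$ and all $\xi^j$ with $j\ne k$ are measurable with respect to $\ca G_k\vee\sigma(X^{k-1})$, while \eqref{eq:product} is a function of $X$ alone. Hence, given $X$, all words $\xi^k_I$ are independent, with the laws appearing in \eqref{eq:product}.

Let $(v^k_i)_{k\ge1,\,i\in\Z}$ be i.i.d.\ uniform and independent of $X$. Sampling each $\xi^k_I$ by means of $v^k_{\min I}$ reproduces the joint law of $(X,\xi^1,\xi^2,\dots)$ in a shift-equivariant way.

\textbf{Identifying the Automorphism.} Let $\mathbf J$ be the automorphism generated by $(X,W^0)$. By the previous step, $\mathbf J$ is a factor of the product of $\mathbf X$ and a Bernoulli shift, and it contains $\mathbf X$. By construction, $\mathbf J$ is also a factor of the product of $\mathbf W$ and the shift of $(\tau^k,u^k)_{k\ge1}$, and it contains $\mathbf W$. The latter shift is Bernoulli, because each $\tau^k$ is finitely dependent \cite{FO}. Applying (T) twice, we find Bernoulli shifts $\mathbf B_1,\mathbf B_2$ with
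\[
\mathbf X\times\mathbf B_1\ \cong\ \mathbf J\ \cong\ \mathbf W\times\mathbf B_2 .
\]
Both $X$ and $W^0$ take values in $\Sigma_{\ell_0}$, so $\ent\mathbf J<\ent S$ and hence $\ent\mathbf B_2<\ent\mathbf B_0$. By (O), we have $\mathbf B_0\cong\mathbf B_2\times\mathbf B_3$ for a non-trivial Bernoulli shift $\mathbf B_3$. We conclude that
\[
S\ \cong\ \mathbf W\times\mathbf B_2\times\mathbf B_3\ \cong\ \mathbf X\times\mathbf B_1\times\mathbf B_3,
\]
which is the first assertion.

If $\ent S<\infty$, then by (O) a finite-valued i.i.d.\ process generates $\mathbf B_1\times\mathbf B_3$. Pairing it with $X$ gives a locally finitely dependent generator. Conversely, such a generator has trivial tail, so the automorphism is a K-automorphism.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
The implication (iii)$\Rightarrow$(ii) is clear, and (ii)$\Rightarrow$(i) follows from Lemma \ref{lem:nec}.

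Assume (i). By Theorem \ref{thm:gen} and (O), $S$ is generated by a finite-valued i.i.d.\ process $\beta$ with largest probability $p<1$, together with at most countably many locally finitely dependent processes, all of them independent. Here, a Bernoulli shift of infinite entropy is represented by countably many fair coin processes. Let $T$ be the shift on the coordinates at times $i\ge0$. Its natural extension is $S$.

We list the coordinates other than $\beta_0,\beta_1,\dots$ as $V_1,V_2,\dots$, and choose $0<n_1<n_2<\dots$ such that $(V_1,\dots,V_j)$ is independent of $\ca F_{n_j}$. Then we arrange all coordinates in one sequence by inserting $V_j$ between $\beta_{n_j-1}$ and $\beta_{n_j}$. Let $\ca P_n$ be the partition generated by the coordinates that precede $\beta_n$. It is independent of $\ca F_n$, and its cells have measure at most $p^n$.

Reading the coordinates in this order, we assign nested closed subintervals of $[0,1]$ to the cylinder sets. Distinct cylinders of the same length get disjoint intervals, and the cells of $\ca P_n$, $n\geq1$, get intervals of length at most $\min\{d_n,2^{-n}\}$. This identifies the sequence space homeomorphically with a Cantor set carrying an atomless measure. The map $T$ is continuous on this set and thus extends to a continuous self-map of $[0,1]$.

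Given a bounded measurable $h$, let $h^-$ and $h^+$ be its infimum and supremum over the cells of $\ca P_n$. By independence, $\E h^-\le\E_nh\le\E h^+$. Since the cells lie in disjoint intervals, we obtain
\[
\|\E_nh-\E h\|_\infty\le\E(h^+-h^-)\le\min\{p^n\|h\|_{BV},\ d_n|h|_1\}.\qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:endo} does not use isomorphism theory. It relies on an approximate form of Lyapunov's convexity theorem that holds for all $\ca F_n$ at once. The argument is iterated rounding, as in discrepancy theory \cite{BF}.

\begin{lemma}\label{lem:round}
Suppose that $a_n\to0$. For every measurable $f:\Omega\to[0,1]$ there is a set $A$ with $\{f=1\}\subset A\subset\{f>0\}$, $\mu(A)=\E f$, and
\[
\|\E_n(\mathbf 1_A-f)\|_\infty\le a_n,\qquad n\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We identify $\Omega$ with $[0,1]$ and construct functions $f_n$ recursively, starting from $f_0:=f$. We write $G_n:=\{0<f_n<1\}$. Outside $G_{n-1}$ let $f_n:=f_{n-1}$. Let $t(y)$ be the smallest $t\in[0,1]$ with
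\[
\mu^n_y(G_{n-1}\cap[0,t])\ge\int_{G_{n-1}}f_{n-1}\,d\mu^n_y .
\]
On $G_{n-1}\cap T^{-n}y$ we put $f_n:=1$ to the left of $t(y)$ and $f_n:=0$ to the right. If $t(y)$ belongs to this set and is an atom of $\mu^n_y$, it gets the value in $[0,1]$ for which $\int f_n\,d\mu_y^n=\int f_{n-1}\,d\mu^n_y$. If it belongs to the set and is no atom, it gets the value $0$, and the same identity holds.

Then $f_n$ is measurable, $G_n\subset G_{n-1}$, and $\E_n\mathbf 1_{G_n}\le a_n$. By induction, $\E_nf_n=\E_nf$. As $\mu(G_n)\to0$, the sequence $(f_n)$ converges almost everywhere to an indicator $\mathbf 1_A$ with $|\mathbf 1_A-f_n|\le\mathbf 1_{G_n}$. All assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:endo}]
The implication (iii)$\Rightarrow$(ii) is clear. Lemma \ref{lem:nec} gives (ii)$\Rightarrow$(i) and the lower bound. Now assume (i), so that $a_n$ decays exponentially. We may suppose that $\e_n\le2^{-n}$. It then suffices to construct an isomorphism $U:\Omega\to[0,1]$ that yields the upper bound in \eqref{eq:rate}.

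Let $A_1,A_2,\dots$ run infinitely often through each member of a countable generating algebra. Starting from $\Omega$, we repeatedly split every cell into a left and a right part, discarding null sets. If $C$ has left part $C'$, the \emph{error} of the split is
\[
\big\|\E_n\big(\mathbf 1_{C'}-\mu(C'|C)\mathbf 1_C\big)\big\|_\infty .
\]
The splits are grouped into stages. Stage $s\ge1$ treats each of the finitely many current cells $C$ in the following two steps.

\textbf{Perturbing the Set $A_s$.} This step is familiar from Vershik's lacunary isomorphism theorem \cite{Ve}. Put $p:=\mu(A_s|C)$, $v:=\E_{n_0}\mathbf 1_{A_s\cap C}$, and $w:=\E_{n_0}\mathbf 1_C$. By exactness, we can choose $n_0\geq 1$, the same for all $C$, such that $\E|v-pw|+a_{n_0}\le2^{-s}\mu(C)$. With $0/0:=0$, let
\[
f:=\begin{cases}
\dfrac{pw}{v}\,\mathbf 1_{A_s\cap C}&\text{on }\{v>pw\},\\[2mm]
\mathbf 1_{A_s\cap C}+\dfrac{pw-v}{w-v}\,\mathbf 1_{C\setminus A_s}&\text{on }\{v\le pw\}.
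\end{cases}
\]
Then $0\le f\le\mathbf 1_C$ and $\E_{n_0}f=pw$. Lemma \ref{lem:round} turns $f$ into a set $A'\subset C$ with $\mu(A')=p\mu(C)$ and
\begin{equation}\label{eq:late}
\|\E_n(\mathbf 1_{A'}-p\mathbf 1_C)\|_\infty\le a_n,\qquad n\ge n_0 .
\end{equation}
On each of the $\ca F_{n_0}$-measurable sets $\{v>pw\}$ and $\{v\le pw\}$, the function $\mathbf 1_{A'}-\mathbf 1_{A_s\cap C}$ does not change sign. Hence
\begin{equation}\label{eq:approx}
\mu\big(A'\triangle(A_s\cap C)\big)=\E|\E_{n_0}\mathbf 1_{A'}-v|\le2^{-s}\mu(C).
\end{equation}

\textbf{Delaying the Split.} Put $A'':=C\setminus A'$, and choose $m\ge1$ with $2^{-m}\le2^{-s}\min_{n<n_0}\e_n$. Any set $G$ can be halved by applying Lemma \ref{lem:round} to $\frac12\mathbf 1_G$. We halve $A'$ and $A''$ separately $m$ times. This gives sets $A'_z$ and $A''_z$, indexed by binary words $z$ of length at most $m$.

The cells of the next $m$ generations are $C_z:=A'_z\cup A''_z$. These splits are exact halvings with error at most $2a_n$. The stage ends by splitting each $C_z$ with $|z|=m$ into $A'_z$ and $A''_z$. Summing a geometric series, we find $\|\E_n(\mathbf 1_{A'_z}-2^{-m}\mathbf 1_{A'})\|_\infty\le2a_n$, and likewise for $A''$. By \eqref{eq:late} and the choice of $m$, the error of the last split is thus
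\[
\big\|\E_n\big((1-p)\mathbf 1_{A'_z}-p\mathbf 1_{A''_z}\big)\big\|_\infty
\le2a_n+2^{-m}\|\E_n(\mathbf 1_{A'}-p\mathbf 1_C)\|_\infty\le3a_n+2^{-s}\e_n
\]
for every $n\geq 0$.

\textbf{The Isomorphism.} We split $[0,1]$ into intervals according to the same tree and the same proportions. At least half of the first $k$ splits are halvings, so the intervals of generation $k$ have length at most $2^{-k/2}$. Let $U(x)$ be the point determined by the nested cells containing $x$. Then $U$ is uniformly distributed, and each cell is the preimage of its interval. By \eqref{eq:approx}, $U$ generates $\ca A$, and hence it is an isomorphism.

\textbf{Summing the Errors.} Put $\Delta(t):=\mu(U\le t\,|\,\ca F_n)-t$. If the interval $[t_0,t_1]$ of a cell $C$ is split at $t$, with left part $C'$ and $q:=\mu(C'|C)$, then
\[
\Delta(t)=(1-q)\Delta(t_0)+q\Delta(t_1)+\E_n(\mathbf 1_{C'}-q\mathbf 1_C).
\]
Since $\Delta(0)=\Delta(1)=0$, induction gives $|\Delta(t)|\le3ka_n+\e_n$ at all endpoints of generation $k$. By monotonicity of the conditional distribution function, we almost surely have
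\[
\sup_{t}|\Delta(t)|\le3ka_n+\e_n+2^{-k/2},\qquad k\ge0 .
\]
We take $k:=\lceil2\log_2(1/a_n)\rceil$, or let $k\to\infty$ if $a_n=0$. This bounds the supremum by $6a_n\log_2(2/a_n)+\e_n$. Finally, the Jordan decomposition of $h$ and integration over level sets give Koksma's inequality
\[
\Big|\E_nh(U)-\int_0^1h(t)\,dt\Big|\le\|h\|_{BV}\,\sup_t|\Delta(t)| .
\]
Therefore $U\circ T\circ U^{-1}$ satisfies \eqref{eq:rate}.
\end{proof}

\subsection{Proofs of Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:bern}]
Let $X$ be the generator of Theorem \ref{thm:gen}, and choose $k$ such that $X_{[-w,w]}$ is independent of $X_{[k-w,\infty)}$. Then $(h\circ S^{jk})_{j}$ is i.i.d. We may assume that $l:=\lfloor n/k\rfloor\ge1$ and $\sigma>0$. Following \cite[Section 5.2]{HS}, we write the average $\bar h$ as a convex combination of the averages over the $k$ residue classes, each of which has at least $l$ terms. Jensen's inequality and the classical Bernstein bound give
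\[
\E e^{t\bar h}\le\exp\Big(\frac{t^2\sigma^2}{2(l-tB/3)}\Big),\qquad 0<t<3l/B.
\]
Markov's inequality with $t:=l\e/(\sigma^2+\e B/3)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
For $j\ge1$, let $\theta^j$ be constant on the tiles of a $2m_j$-tiling, with independent fair bits as values. The integers $m_j$ are chosen below. Let $\beta$ and all $\xi^j$ be fair coin processes, and let all these processes be independent. The process
\[
Y^j_i:=(\xi^j_i,\ \xi^j_{i+1}\oplus\theta^j_i)
\]
is finitely dependent. Moreover, $Y^j_0$ is independent of $Y^j_{[2,\infty)}$, whatever $m_j$ is.

We apply the construction in the proof of Theorem \ref{thm:K} to $\beta$ and $(Y^j)_{j\geq1}$, listing the coordinates $Y^j_i$ by increasing $i+j$. This yields a continuous interval map with $\phi_{BV}(n)\le2^{-n}$. By the independence just noted, the position of $Y^j_0$ and all intervals up to this position can be fixed before $m_j$ is chosen. The two bits of $Y^j_0$ then extend to functions $y_j,y_j':[0,1]\to[0,1]$ that are $K_j$-Lipschitz for some $K_j\ge1$. Only now do we choose $m_j\ge j$ such that $\e_{m_j}\le2^{-j-1}/K_j$.

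The function $h(z,z'):=\sum_j2^{-j}K_j^{-1}|y'_j(z)-y_j(z')|$ is Lipschitz, and
\[
h(Z_i,Z_{i+1})-\E h(Z_0,Z_1)=\sum_j2^{-j}K_j^{-1}(\theta^j_i-1/2).
\]
With probability at least $1/4$, we have $\theta^j_i=1$ for all $1\le i\le m_j$. The total contribution of the other indices to the average is independent of this event and symmetric, so it is non-negative with probability at least $1/2$. This gives the assertion for $n=m_j$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Au} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
\bibitem{Be} S. Benzoni. Introduction to weak Pinsker filtrations. arXiv:2504.00681.
\bibitem{BZ} G. Blanchard and O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. \emph{Bernoulli}, 25, 2019.
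\bibitem{DGS} M. Denker, C. Grillenberger, and K. Sigmund. \emph{Ergodic Theory on Compact Spaces}. Springer, 1976.
\bibitem{DDKN} D. Dolgopyat, C. Dong, A. Kanigowski, and P. N\'andori. Flexibility of statistical properties for smooth systems satisfying the central limit theorem. \emph{Invent. Math.}, 230, 2022.
\bibitem{DKR} D. Dolgopyat, A. Kanigowski, and F. Rodriguez Hertz. Exponential mixing implies Bernoulli. \emph{Ann. of Math.}, 199, 2024.
\bibitem{FO} N. Friedman and D. Ornstein. On isomorphism of weak Bernoulli transformations. \emph{Adv. Math.}, 5, 1970.
\bibitem{HFSS} H. Hang, Y. Feng, I. Steinwart, and J. Suykens. Learning theory estimates with observations from general stationary stochastic processes. \emph{Neural Comput.}, 28, 2016.
\bibitem{HS} H. Hang and I. Steinwart. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. \emph{Ann. Statist.}, 45, 2017. Numbering refers to the arXiv version of January 2015.
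\bibitem{HL} A. Holroyd and T. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi}, 4, 2016.
\bibitem{Ka} S. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. \emph{Ann. of Math.}, 115, 1982.
\bibitem{Ke} G. Keller. On the rate of convergence to equilibrium in one-dimensional systems. \emph{Comm. Math. Phys.}, 96, 1984.
\bibitem{Mal} A. Maldonado. Exponentially mixing SRB measures are Bernoulli. arXiv:2504.04044.
\bibitem{MS} K. Marton and P. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.}, 86, 1994.
\bibitem{Ma} V. Maume-Deschamps. Exponential inequalities and functional estimations for weak dependent data; applications to dynamical systems. \emph{Stoch. Dyn.}, 6, 2006.
\bibitem{Me} I. Meilijson. Mixing properties of a class of skew-products. \emph{Israel J. Math.}, 19, 1974.
\bibitem{Or} D. Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
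\bibitem{OS} D. Ornstein and P. Shields. An uncountable family of K-automorphisms. \emph{Adv. Math.}, 10, 1973.
\bibitem{Ro} V. Rokhlin. Lectures on the entropy theory of measure-preserving transformations. \emph{Russian Math. Surveys}, 22, 1967.
\bibitem{Th75} J.-P. Thouvenot. Quelques propri\'et\'es des syst\`emes dynamiques qui se d\'ecomposent en un produit de deux syst\`emes dont l'un est un sch\'ema de Bernoulli. \emph{Israel J. Math.}, 21, 1975.
\bibitem{Th08} J.-P. Thouvenot. Two facts concerning the transformations which satisfy the weak Pinsker property. \emph{Ergodic Theory Dynam. Systems}, 28, 2008.
\bibitem{Ve} A. Vershik. Theorem on lacunary isomorphisms of monotonic sequences of partitions. \emph{Funct. Anal. Appl.}, 2, 1968.
\end{thebibliography}
}

\end{document}
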